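# A Short Proof of the Optimal Jamming Defense Against a Resource-Replenishing Adversary

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Sheng, Abernethy and Liu solved a repeated channel-hopping game against a jammer whose resource is spent and replenished over time. They showed that a worst-case jammer either rests or draws its channel from one fixed distribution, and that under an exchange condition it attacks whenever it can afford every channel. We give a short elementary proof of both statements. A scalar recursion defines the two strategies, a one-round inequality verifies them, and a three-line induction rules out voluntary resting. No equilibrium existence theorem or limiting argument is used. The hypotheses are weaker than those used in the original proof and also cover a battery that overflows.**

## I. Introduction

This paper concerns the jamming game of Wang, Sheng, Abernethy and Liu [1]. In each round a user selects one of $n$ channels, while an adversary either jams a channel or rests, subject to a resource constraint. A collision on channel $j$ costs the user $c_j$. The main result of [1], its Theorem 1, identifies a worst-case adversary. When this adversary attacks, it picks channel $j$ with probability proportional to $1/c_j$. Under further conditions on the replenishment, it attacks exactly when all channels are affordable.

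The proof in [1], which is the only one we know, has eight lemmas. It starts from the existence of a subgame perfect equilibrium (SPE), reduces to Markov strategies, and determines their supports in a perturbed game. An appendix then excludes voluntary resting by constructing a sequence of history-dependent deviations that carries a rest to the end of the game. Finally the perturbation is sent to zero.

Our proof also draws on earlier ideas. Solving a dynamic game through one-round games with continuation values goes back to Shapley [2]. Taking the user's weights to be potential differences divided by $c_j$, so that losses telescope, is the method of Abernethy and Warmuth [3] for a budget without replenishment; see also [4]. Gravin, Peres and Sivan [5] use adversaries that make all of a learner's actions equally good, and they postpone idle rounds in the two-expert problem. In the present game, the idea of exchanging a rest with an attack is due to [1]. We contribute two simplifications:

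- We write down an equilibrium and check it directly. A maximum in the potential accounts for resting, and a normalization of the weights of [3] gives the matching defense. This replaces the existence, Markov reduction and support arguments.
- We apply the exchange once, to the potential, in place of modifying strategies. Ties are then harmless, so both the sequence of deviations and the vanishing perturbation disappear.

Section II describes the game and Section III proves the theorem. Section IV examines the exchange condition, and Section V concludes.

## II. Problem Formulation and Preliminaries

Let $[n]=\{1,\dots,n\}$ be the channels and let $[n]^0=[n]\cup\{0\}$, where $0$ is the null action, or *rest*. Fix costs $c_1,\dots,c_n>0$, a horizon $T$, an initial resource level $s_1$, and resource dynamics $f_1,\dots,f_T$. At level $s$ in round $t$, the adversary's feasible actions are
$$\mathcal F_t(s)=\{j\in[n]^0: f_t(s,j)\ge0\}.$$
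A *level* in round $t$ will always mean one reachable from $s_1$ by feasible actions. For the game to be defined, some action must be feasible at each level. Let $\mathcal S_t$ be the set of levels at which $\mathcal F_t(s)=[n]^0$.

In round $t$ the user draws $i_t\in[n]$ and the adversary draws $j_t\in\mathcal F_t(s_t)$, independently given the history $h_t$ of earlier actions and of levels up to $s_t$. The user loses $M_{i_tj_t}$, where $M_{ij}=c_i$ if $i=j$ and $M_{ij}=0$ otherwise. The next level is $s_{t+1}=f_t(s_t,j_t)$.

*Assumption 1 (information):* The data of the game are known. The strategies $w$ of the user and $u$ of the adversary may depend on the entire history.

The original and the perturbed problem of [1] are
$$\min_w\max_u\ \mathbb E\Big\{\sum_{t=1}^T M_{i_tj_t}\Big\}\tag{1}$$
and
$$\min_w\max_u\ \mathbb E\Big\{\sum_{t=1}^T M_{i_tj_t}+\epsilon(s_T)\Big\}.\tag{2}$$
In [1] the function $\epsilon$ is bounded and strictly increasing. We allow any nondecreasing $\epsilon$, so that (1) is the case $\epsilon=0$ of (2). Put $\epsilon_T=\epsilon$ and $\epsilon_t=0$ for $t<T$. The loss remaining after $h_t$ is
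$$L(w,u\mid h_t)=\mathbb E\Big\{\sum_{\tau=t}^T\big(M_{i_\tau j_\tau}+\epsilon_\tau(s_\tau)\big)\Big\},$$
where play starts from $h_t$ and follows $w$ and $u$. An SPE is a pair of strategies that is a saddle point of $L(\cdot,\cdot\mid h_t)$ for every $h_t$.

*Assumption 2 (monotonicity):* For all $t$ and $j\in[n]^0$, the map $f_t(\cdot,j)$ is nondecreasing and $f_t(s,j)\le f_t(s,0)$.

In particular, resting is always feasible. The next assumption is needed only for the second half of the theorem.

*Assumption 3 (exchange):* For $t<T$ and $s\in\mathcal S_t$,

1) $f_{t+1}(f_t(s,0),j)\le f_{t+1}(f_t(s,j),0)$ for all $j\in[n]$;
2) $f_t(s,0)\in\mathcal S_{t+1}$.

Assumptions 2 and 3 weaken the equally numbered assumptions as they are used in [1]. There the monotonicity is strict, the exchange is an equality, and some attack must also lead from $s$ into $\mathcal S_{t+1}$. The exchange identity is printed in [1] for two actions in $[n]$, but its appendix applies it with one action equal to $0$. That case has to be included, as Section IV-B shows.

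Finally, set
$$v=\Big(\sum_{j=1}^n 1/c_j\Big)^{-1},\qquad q_j=v/c_j .$$
Then $q$ is a distribution on $[n]$, and an attack drawn from $q$ has the same expected cost on every channel $i$:
$$\sum_{j=1}^n q_jM_{ij}=q_ic_i=v.\tag{3}$$

## III. Optimality Results

*Theorem 1 ([1, Theorem 1]):* Let Assumptions 1 and 2 hold.

1) Problem (2) has an SPE $(w^*,u^*)$, depending only on $(s_t,t)$, in which the adversary (a) either rests with probability one or draws its action from $q$ if $s_t\in\mathcal S_t$, and (b) rests if $s_t\notin\mathcal S_t$.
2) If Assumption 3 also holds, problem (1) has such an SPE in which the adversary (a) makes a fresh, independent draw from $q$ whenever $s_t\in\mathcal S_t$, and (b) rests if $s_t\notin\mathcal S_t$.

In both cases $w^*$ is minimax optimal, and every minimax optimal strategy of the user is a best response to $u^*$.

### A. Basic characterization

Define functions backward in time from $V_{T+1}=0$. The scores of resting and of attacking are
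$$R_t(s)=V_{t+1}(f_t(s,0)),\qquad A_t(s)=v+\sum_{j=1}^nq_jV_{t+1}(f_t(s,j)),$$
the latter for $s\in\mathcal S_t$ only, and
$$V_t(s)=\epsilon_t(s)+\begin{cases}\max\{R_t(s),A_t(s)\},&s\in\mathcal S_t,\\ R_t(s),&s\notin\mathcal S_t.\end{cases}\tag{4}$$

*Lemma 1:* Each $V_t$ is nondecreasing.

*Proof:* This holds for $V_{T+1}$. If it holds for $V_{t+1}$, then $R_t$ and $A_t$ are nondecreasing by Assumption 2, and so is $\epsilon_t$. By the same assumption, raising $s$ cannot take it out of $\mathcal S_t$, so no option in (4) is lost. ∎

We now define the strategies at a level $s$ in round $t$. Abbreviate
$$m=V_t(s)-\epsilon_t(s),\qquad x_j=V_{t+1}(f_t(s,j))\quad (j\in\mathcal F_t(s)).$$

- **Adversary $u^*$.** Draw from $q$ if $s\in\mathcal S_t$ and $A_t(s)\ge R_t(s)$. Otherwise rest.
- **User $w^*$.** If $s\notin\mathcal S_t$, choose the first channel that the adversary cannot afford. If $s\in\mathcal S_t$, choose channel $j$ with probability proportional to $a_j=(m-x_j)/c_j$.

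*Lemma 2:* The distribution $w^*$ is well defined, and
$$\sum_{i}w_i^*M_{ij}+x_j\le m\quad\text{for every } j\in\mathcal F_t(s),\tag{5}$$
$$\sum_{j}u_j^*(M_{ij}+x_j)=m\quad\text{for every } i\in[n].\tag{6}$$

*Proof:* Lemma 1 and Assumption 2 give $x_j\le x_0=R_t(s)\le m$. This proves (5) when $j=0$ or $s\notin\mathcal S_t$, since no collision occurs in those cases. For $s\in\mathcal S_t$ it gives $a_j\ge0$, and from $1/c_j=q_j/v$ we get
$$\sum_{j=1}^na_j=\frac{m-\sum_{j=1}^nq_jx_j}{v}=1+\frac{m-A_t(s)}{v}\ge1.\tag{7}$$
Hence $w^*$ is well defined and $w_j^*\le a_j$ for $j\in[n]$. This says $c_jw_j^*+x_j\le m$, which is (5).

The left side of (6) is $R_t(s)$ if $u^*$ rests, and by (3) it is $A_t(s)$ if $u^*$ attacks. By its definition, $u^*$ takes an option whose score is $m$. ∎

*Proof of Theorem 1, part 1:* Let
$$D_\tau=M_{i_\tau j_\tau}+\epsilon_\tau(s_\tau)+V_{\tau+1}(s_{\tau+1})-V_\tau(s_\tau).$$
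If the user follows $w^*$, then $\mathbb E\{D_\tau\mid h_\tau\}\le0$ by (5), whatever the adversary does. If the adversary follows $u^*$, then $\mathbb E\{D_\tau\mid h_\tau\}=0$ by (6), whatever the user does. In the sum over $\tau=t,\dots,T$, the $V$ terms telescope to $-V_t(s_t)$. Thus, for every history $h_t$ and all strategies $w$ and $u$,
$$L(w^*,u\mid h_t)\ \le\ V_t(s_t)\ =\ L(w,u^*\mid h_t).\tag{8}$$
So $(w^*,u^*)$ is an SPE of the stated form, the value of the game is $V_1(s_1)$, and $w^*$ is minimax optimal. The equality in (8) gives the best-response assertion. ∎

In fact, (8) shows that all strategies of the user tie against $u^*$. Being a best response therefore does not suffice for minimax optimality. The user's guarantee against other adversaries comes from (5).

### B. Characterization under the exchange condition

*Lemma 3:* If $\epsilon=0$ and Assumption 3 holds, then $R_t(s)\le A_t(s)$ for all $t$ and all $s\in\mathcal S_t$.

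*Proof:* We use backward induction. For $t=T$ the claim is $0\le v$. Let $t<T$ and $s\in\mathcal S_t$. Since $f_t(s,0)\in\mathcal S_{t+1}$, the induction hypothesis gives $V_{t+1}=A_{t+1}$ at that level. Therefore
$$\begin{aligned}
R_t(s)&=v+\sum_{j=1}^nq_jV_{t+2}\big(f_{t+1}(f_t(s,0),j)\big)\\
&\le v+\sum_{j=1}^nq_jV_{t+2}\big(f_{t+1}(f_t(s,j),0)\big)\\
&\le v+\sum_{j=1}^nq_jV_{t+1}\big(f_t(s,j)\big)=A_t(s).
\end{aligned}$$
The first inequality uses the exchange condition and Lemma 1. The second is $R_{t+1}\le V_{t+1}$, which holds at every level by (4). ∎

*Proof of Theorem 1, part 2:* Take the pair of Section III-A with $\epsilon=0$. By Lemma 3, $u^*$ draws from $q$ at every $s\in\mathcal S_t$. ∎

The random-walk form of the defense can now be read off. In the setting of part 2, let $N_t(s)$ be the expected number of attacks made by $u^*$ in rounds $t,\dots,T$, starting from level $s$. By (3) and (8), $V_t=vN_t$. By Lemma 3 the sum in (7) equals one, so
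$$w_j^*(s,t)=q_j\big(N_t(s)-N_{t+1}(f_t(s,j))\big),\qquad s\in\mathcal S_t.$$

## IV. Extension and Limits of the Exchange Condition

The proof of Theorem 1 is complete. The following two examples show the scope of Assumption 3.

### A. A battery of finite capacity

Let action $j$ consume $d_j\ge0$, with $d_0=0$. Let round $t$ supply $\gamma_t\ge0$, and let the battery hold at most $B\ge\max_jd_j$. With $s_1\ge0$, the dynamics are
$$f_t(s,j)=\min\{s-d_j+\gamma_t,\ B\}.$$
Assumption 2 is immediate. If $s\in\mathcal S_t$, then $f_t(s,0)\ge\max_jd_j$, so $f_t(s,0)\in\mathcal S_{t+1}$. Writing $y=s-d_j+\gamma_t+\gamma_{t+1}$, we also have
$$f_{t+1}(f_t(s,0),j)=\min\{y,\ B-d_j+\gamma_{t+1},\ B\}\le\min\{y,B\}=f_{t+1}(f_t(s,j),0).$$
Both parts of Theorem 1 therefore apply. This model lies outside the hypotheses of [1], because overflow can destroy both strict monotonicity and equality in the exchange.

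### B. The exchange must involve the null action

Take $n=2$, $c_1=c_2=1$, $T=3$ and $s_1=1$, so that $v=1/2$. Let $f_t(s,1)=s$ and $f_t(s,2)=s-1$ for all $t$, and let
$$f_1(s,0)=s+1,\qquad f_2(s,0)=f_3(s,0)=s+\tfrac12 .$$
All actions are feasible exactly when $s\ge1$. The monotonicity conditions hold strictly, any two attacks commute, and actions $0$ and $1$ both preserve $s\ge1$. Thus the assumptions of [1] hold as printed.

The adversary described in part 2 attacks in rounds 1, 2 and 3 with probabilities $1$, $1/2$ and $1/4$. By (3) it inflicts an expected loss of $7/8$ on every user. An adversary that rests in round 1 can draw from $q$ in both later rounds, and inflicts an expected loss of $1$ on every user. The first adversary is therefore not an equilibrium strategy. The exchange hypothesis of [1] must be read as including the null action, as it is in the proof given there.

## V. Concluding Remark

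The theorem of [1] reduces to a choice between two numbers in each round, the scores of resting and of attacking. Inequality (7) shows that the user can hold the adversary to the larger one, and Lemma 3 shows which is larger under the exchange condition. The argument relies on the diagonal loss matrix, which lets (5) constrain each weight separately and makes an unaffordable channel safe. It does not settle the question, raised in [1], of general nonnegative loss matrices.
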